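\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\title[Algebraic Degrees and Distance to Ellipsoids]{Algebraic Degrees of Semi-algebraic Convex Bodies and Distance to Ellipsoids}
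\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Algebraic boundary, Normal cycle, Polar degree, Convex semi-algebraic set, Banach--Mazur distance, Whitney stratification}
\subjclass[2020]{52A23, 14P10, 14N05, 46B20, 60F05}

\begin{document}

\begin{abstract}
For a semi-algebraic convex body $K\subset\RR^n$, let $D(K)$ be the largest bidegree of the Zariski closure of its normal cycle. These bidegrees are sums of polar degrees of Whitney~(a) strata of the algebraic boundary. They generalize the face numbers of polytopes and the algebraic degrees of semidefinite programming. We prove that the Banach--Mazur distance from $K$ to the Euclidean ball is at most $C\log D(K)$, where $C$ is an absolute constant. Thus the logarithm of the algebraic degree can replace the dimension in John's theorem. The order of the bound is optimal, and for symmetric bodies it is optimal up to a factor $\log\log D(K)$.
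\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $K\subset\RR^n$ be a semi-algebraic convex body with $0\in\inte(K)$, and let $K^\circ$ be its dual body. We write $\partial_aK$ for the algebraic boundary of $K$, that is, the Zariski closure of $\partial K$. The equation of $\partial_aK^\circ$ describes the optimal value of a linear function on $K$, and its degree measures the algebraic complexity of this optimization problem \cite{RoSt}.

Ranestad and Sturmfels \cite{RaSt} studied algebraic boundaries of convex hulls by projective duality, and Sinn \cite{Sinn} treated general convex semi-algebraic sets. Answering a question of Sinn, Dai, Li, Yang and Zhi \cite{DLYZ} showed that every component of $\partial_aK^\circ$ is dual to a variety occurring in a Whitney~(a) stratification of $\partial_aK$. These results say where the components come from. Their degrees have been computed for special families and general data \cite{NRS,DHOST}, and they tend to be very large.

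We look for a lower bound that holds for every $K$. The natural object is the normal cycle, which consists of the boundary points of $K$ paired with their supporting hyperplanes \cite{PSW}. Its Zariski closure in $\PP^n\times(\PP^n)^*$ has bidegrees
\[
f_0(K)=\deg\partial_aK^\circ,\quad f_1(K),\quad\ldots,\quad f_{n-1}(K)=\deg\partial_aK
\]
(see Definition~\ref{def:degree}). For a polytope these are the face numbers. For a base of the positive semidefinite cone they are the algebraic degrees of semidefinite programming \cite{NRS}, summed over the ranks. We call
\[
D(K)=\max_k f_k(K)
\]
the \emph{algebraic degree} of $K$.

An ellipsoid has $D(K)=2$ in every dimension, so a lower bound must depend on the shape of $K$. Let $\lambda(K)$ be the Banach--Mazur distance from $K$ to the Euclidean ball: the least $\lambda$ such that
\[
p+E\subseteq K\subseteq p'+\lambda E
\]
for an ellipsoid $E$ centered at $0$ and points $p,p'$. John's theorem \cite{John} gives $\lambda(K)\le n$, with equality for the simplex. The two algebraic boundaries can have modest degree even when $\lambda(K)$ is almost maximal.

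\begin{example}\label{ex:power}
Let $n$ be even and consider the $n$-dimensional convex body
\[
K=\{(x,t)\in\RR^n_{\ge0}\times\RR\mid x_1+\cdots+x_n=1,\ t^n\le x_1\cdots x_n\}.
\]
Its boundary lies on the irreducible hypersurface $t^n=x_1\cdots x_n$. By the inequality of arithmetic and geometric means, the dual of the cone over $K$ is $\{(y,s)\mid y\ge0,\ s^n\le n^ny_1\cdots y_n\}$. Hence $f_0(K)=f_{n-1}(K)=n$. On the other hand, $K$ projects onto an $(n-1)$-simplex, so $\lambda(K)\ge n-1$.
\end{example}

This leads us to take all the bidegrees into account.

\begin{question}
Must a semi-algebraic convex body that is far from every ellipsoid have exponentially large algebraic degree?
\end{question}

Our main theorem says that it must. No smoothness, symmetry or genericity is assumed.

\begin{theorem}[Theorem~\ref{thm:main}]\label{thm:intro}
There is an absolute constant $C$ such that, for every $n\ge1$ and every semi-algebraic convex body $K\subset\RR^n$,
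\[
\lambda(K)\le C\log D(K).
\]
\end{theorem}

A polytope has at least $2^n$ faces, so for polytopes this follows from John's theorem. The new content concerns bodies for which $\log D(K)$ is much smaller than $n$. The order of the bound is optimal throughout that range (Example~\ref{ex:pyramid}). For symmetric bodies John's bound improves to $\sqrt n$, but Theorem~\ref{thm:intro} can be improved by at most a factor of order $\log\log D(K)$ (Example~\ref{ex:spikes}).

Read as a lower bound for $D(K)$, the theorem is stable under approximation. For instance, every semi-algebraic convex body within a factor $\alpha$ of the $n$-simplex has algebraic degree at least $e^{cn/\alpha}$ (Corollary~\ref{cor:approx}).

If only the two algebraic boundaries are known, we obtain the dimension-free bound
\[
\lambda(K)\le C\,(\deg\partial_aK\cdot\deg\partial_aK^\circ)^2
\]
in Theorem~\ref{thm:ends}. We do not claim that its exponent is optimal, but Example~\ref{ex:power} shows that polynomial growth is unavoidable here.

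The closest earlier results known to us come from Banach space theory. Kwapie\'n \cite{Kw} proved that a space of type~2 and cotype~2 is isomorphic to a Hilbert space. Meshkov \cite{Me} reached the same conclusion when the space and its dual carry $C^2$ bump functions; see also \cite{FWZ}. Theorem~\ref{thm:ends} is a quantitative, non-symmetric form of that argument. Approximation of convex bodies by hypersurfaces of given degree is surveyed by Barvinok and Veomett \cite{BV}, and Fawzi and Safey El Din \cite{FS} bound the size of semidefinite lifts from below in terms of $\deg\partial_aK^\circ$. We know of no earlier bound for $\lambda(K)$ in terms of polar degrees.

The main new tool is Theorem~\ref{thm:variance}. If a $1$-Lipschitz semi-algebraic map has at most $\Delta$ zeros in the sense of Definition~\ref{def:z}, then its differential has Gaussian variance $O(\log\Delta)$, in every dimension. We apply this to nearest point maps and obtain a central limit theorem that takes effect after $O(\log D(K))$ summands. As in Kwapie\'n's theorem, we then compare $K$ and $K^\circ$ by means of a single Gaussian vector.

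\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:duality} defines the algebraic degree, relates it to Whitney~(a) stratifications, and describes optimal ellipsoids. Section~\ref{sec:lipschitz} proves the variance bound, and Section~\ref{sec:clt} derives the central limit theorem. In Section~\ref{sec:main} we prove the two bounds for $\lambda(K)$. Section~\ref{sec:examples} gives two examples on sharpness.

\section{Duality of Convex Sets and Their Algebraic Degrees}\label{sec:duality}

A \emph{convex body} is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $h_K(y)=\max_{x\in K}\ip xy$. If $0\in\inte(K)$, then $K^\circ=\{y\mid h_K(y)\le1\}$, and $\|x\|_K=h_{K^\circ}(x)$ is the gauge of $K$. The dual body in \cite{Sinn,DLYZ} is $-K^\circ$, which makes no difference here. For a matrix, $\|\cdot\|$ is the Hilbert--Schmidt norm. The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants that may change from line to line.

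\subsection{Normal Cycles and Conormal Spaces}

The \emph{conormal space} $\Con(Z)\subset\PP^n\times(\PP^n)^*$ of an irreducible complex variety $Z\subsetneq\PP^n$ is the closure of the set of pairs formed by a regular point of $Z$ and a hyperplane tangent to $Z$ there. It is irreducible of dimension $n-1$. The \emph{normal cycle} of a semi-algebraic convex body $K$ is
\[
\cN(K)=\bigl\{\bigl((1:x),(h_K(y):-y)\bigr)\bigm| x\in K,\ y\ne0,\ \ip xy=h_K(y)\bigr\}.
\]
It is a semi-algebraic set of pure dimension $n-1$ \cite[Theorem~1.7]{PSW}. Hence its complex Zariski closure $\cN_a(K)$ has pure dimension $n-1$.

\begin{definition}\label{def:degree}
For $0\le k\le n-1$, let $f_k(K)$ be the number of points of $\cN_a(K)\cap(L\times L')$, where $L\subseteq\PP^n$ and $L'\subseteq(\PP^n)^*$ are general linear subspaces of codimensions $k$ and $n-1-k$. We put $D(K)=\max_kf_k(K)$.
\end{definition}

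These numbers are invariant under invertible affine maps. Exchanging the two factors gives $f_k(K^\circ)=f_{n-1-k}(K)$. A line through $\inte(K)$ meets $\partial K$ twice. Therefore
\[
D(K^\circ)=D(K)\ge2.
\]
The same count for $\Con(Z)$ defines the \emph{polar degree} $\delta_k(Z)$. The next proposition applies the idea of \cite{DLYZ} to the whole normal cycle. By a \emph{Whitney~(a) stratification} we mean a finite partition into connected Nash submanifolds such that $T_xS\subseteq\lim T_{x_i}S'$ whenever $x_i\in S'$ tends to $x\in S$ and the limit exists. Every real algebraic set has one \cite[Section~9.7]{BCR}.

\begin{proposition}\label{prop:whitney}
Let $K$ be a semi-algebraic convex body, and fix a Whitney~(a) stratification of $\partial_aK\cap\RR^n$. Every irreducible component of $\cN_a(K)$ equals $\Con(Z_S)$, where $Z_S\subset\PP^n$ is the Zariski closure of some stratum $S$.
\end{proposition}

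\begin{proof}
Assume $0\in\inte(K)$. Let $U$ be the set of points near which $\partial K$ coincides with a stratum of dimension $n-1$. Since $\partial K$ is a topological $(n-1)$-manifold, invariance of domain shows that $U$ is dense in $\partial K$.

The subdifferential of a finite convex function at a point is the convex hull of the limits of nearby gradients, and the gradient is continuous on the set where it exists \cite[Theorems~25.5 and~25.6]{Ro}. Apply this to $\|\cdot\|_K$. Every outer normal at $x\in\partial K$ is then a nonnegative combination of limits of normals at points of $U$ tending to $x$. By condition~(a), these limits are orthogonal to $T_xS$, where $S$ is the stratum containing $x$.

The variety $Z_S$ is irreducible of dimension $\dim S$, and its regular points are dense in $S$. Hence $\cN(K)\subseteq\bigcup_S\Con(Z_S)$. The claim follows by comparing dimensions.
\end{proof}

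\begin{remark}\label{rem:ends}
Thus $f_k(K)=\sum_Z\delta_k(Z)$, summed over the components $\Con(Z)$ of $\cN_a(K)$. All components are counted, whether or not a single real section of $K$ meets them all. The union of the varieties $Z$ is the projective closure of the hypersurface $\partial_aK$, and only hypersurfaces contribute to $\delta_{n-1}$. Hence $f_{n-1}(K)=\deg\partial_aK$ and, by duality, $f_0(K)=\deg\partial_aK^\circ$.
\end{remark}

\subsection{Optimal Ellipsoids}

By compactness, the minimum defining $\lambda=\lambda(K)$ is attained. After a linear change of coordinates we have
\begin{equation}\label{eq:position}
p+B\subseteq K\subseteq p'+\lambda B.
\end{equation}
The following optimality condition goes back to Ader \cite{Ad}; see Grundbacher and Kobos \cite{GK} for general convex bodies. We include the short proof.

\begin{lemma}\label{lem:ader}
Let $K$ be a convex body satisfying \eqref{eq:position} with $\lambda=\lambda(K)$. There are random unit vectors $x,y$, each taking finitely many values, such that
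\[
p'+\lambda x\in K,\qquad h_K(y)=\ip py+1,\qquad \EE x=\EE y=0,\qquad \EE\,xx^T=\EE\,yy^T.
\]
In particular, $p'\in K$ and $\EE\,h_K(y)=1$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ and $\mathcal Y$ be the compact sets of unit vectors satisfying the first and the second condition. They are nonempty because $\lambda$ is minimal. We must show that
\[
\conv\{(xx^T,x,0)\mid x\in\mathcal X\}\quad\text{meets}\quad\conv\{(yy^T,0,y)\mid y\in\mathcal Y\}.
\]
If not, strict separation gives a symmetric matrix $M$ and vectors $a,b$ with
\[
\ip{Mx}x+\ip ax<0<\ip{My}y+\ip by\qquad(x\in\mathcal X,\ y\in\mathcal Y).
\]
Here the separating constant has been absorbed into $M$ as a multiple of the identity. Put $E_t=(I-tM)B$. Uniformly for $w\in(K-p')/\lambda$ and for unit vectors $y$,
\begin{align*}
|(I-tM)^{-1}(w+ta)|^2&=|w|^2+2t\bigl(\ip{Mw}w+\ip aw\bigr)+O(t^2),\\
h_{p-tb+E_t}(y)&=\ip py+1-t\bigl(\ip{My}y+\ip by\bigr)+O(t^2).
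\end{align*}
For small $t>0$, the first expression is less than $1$ and the second is less than $h_K(y)$. Indeed, near $\mathcal X$ and $\mathcal Y$ the linear terms are negative, and elsewhere the inequalities hold with a uniform margin at $t=0$. So $K$ contains a translate of $E_t$ and lies in the interior of a translate of $\lambda E_t$. This contradicts the minimality of $\lambda$.
\end{proof}

\section{Lipschitz Maps with Few Zeros}\label{sec:lipschitz}

We pass from complex degrees to a count of real solutions. Let $S^m\subset\RR^{m+1}$ be the unit sphere. A zero of a map $S^m\to\RR^m$ is \emph{regular} if the map is $C^1$ near it and has an invertible differential there.

\begin{definition}\label{def:z}
Let $P\colon\RR^a\to\RR^b$ be continuous and semi-algebraic. We denote by $z(P)$ the supremum of the number of regular zeros of
\[
S^m\to\RR^m,\qquad u\mapsto\beta\bigl(u,P(\alpha(u))\bigr),
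\]
over all $m\ge1$ and all affine maps $\alpha\colon\RR^{m+1}\to\RR^a$ and $\beta\colon\RR^{m+1}\times\RR^b\to\RR^m$.
\end{definition}

Composing $P$ with affine maps on either side, or adding an affine map to it, does not increase $z(P)$.

\begin{lemma}\label{lem:bezout}
Let $K\subset\RR^n$ be a semi-algebraic convex body with $0\in\inte(K)$. Let $N\ge1$, let $W$ be a linear subspace of dimension at most $N$, and let $P_W\colon\RR^n\to\RR^n$ be the nearest point map of $K\cap W$. Then $z(P_W)\le4ND(K)$.
\end{lemma}

\begin{proof}
Put $w=\dim W$ and $D=D(K)$, and fix $m,\alpha,\beta$. Regular zeros have local degree $\pm1$, so any finite set of them persists under uniformly small continuous perturbations. Since $W$ meets $\inte(K)$, the set $K\cap W$ varies continuously when $W$ is moved among affine subspaces, and so does $P_W$, uniformly on compact sets. We may therefore assume that $W$ is a general real affine subspace of dimension $w$ meeting $\inte(K)$, and then that the constant terms of $\alpha$ and $\beta$ are general.

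The variety $\cN_a(K)\cap(\overline W\times(\PP^n)^*)$ has pure dimension $w-1$ and bidegrees $f_{n-w}(K),\ldots,f_{n-1}(K)$; it is empty if $w=0$. The cone over it in $\CC^{n+1}\times\CC^{n+1}$ has dimension $w+1$. The degree of this cone is the sum of the bidegrees, as one sees by summing the bigraded Hilbert polynomial. So it is at most $wD$.

Use coordinates $(x_0,x;y_0,-y)$ on $\CC^{n+1}\times\CC^{n+1}$. Let $Y$ be the union of the section $x_0=1$ of this cone and the affine space $\{1\}\times W_\CC\times\{0\}$. Then $\dim Y=w$, and the degrees of the components of $Y$ sum to at most $wD+1$.

Let $\pi$ be the orthogonal projection onto the direction space of $W$, extended $\CC$-linearly. If $x=P_W(v)$, then $v-x$ lies in the normal cone of $K\cap W$ at $x$. This cone is the sum of the normal cones of $K$ and $W$ \cite[Corollary~23.8.1]{Ro}. Hence $\pi(v-x-y)=0$, where $y$ is zero or an outer normal of $K$ at $x$, and $(1,x;h_K(y),-y)\in Y$. Consequently every zero $u$ lifts to a point of $S^m_\CC\times Y$ at which the affine map
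\[
\bigl(\pi(\alpha(u)-x-y),\ \beta(u,x)\bigr)\in\CC^w\times\CC^m
\]
vanishes. Here $S^m_\CC$ is the complex quadric $\sum u_i^2=1$. Since $\dim(S^m_\CC\times Y)=m+w$ and the constant terms are general, there are finitely many such points. By B\'ezout's inequality there are at most $2(wD+1)\le4ND$.
\end{proof}

To produce zeros we use Crofton's formula on the sphere \cite{Ho}, in the Gaussian form of Edelman and Kostlan \cite{EK}. Let $O\subseteq S^m$ be open, let $F\colon O\to\RR^b\setminus\{0\}$ be $C^1$, and let $\Lambda$ be an $m\times b$ matrix with independent standard Gaussian entries. Then
\begin{equation}\label{eq:crofton}
\EE\,\#\{\text{regular zeros of }\Lambda F\}=2\int_O\operatorname{Jac}_m(F/|F|)\,d\omega,
\end{equation}
where $\omega$ is the uniform probability measure on $S^m$ and $\operatorname{Jac}_m$ is the $m$-dimensional Jacobian.

\begin{theorem}\label{thm:variance}
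Let $P\colon\RR^a\to\RR^b$ be $1$-Lipschitz and semi-algebraic, with $z(P)\le\Delta$ and $\Delta\ge2$. Then its differential satisfies
\[
\EE\,\|dP(g)-\EE\,dP(g)\|^2\le C\log\Delta.
\]
\end{theorem}

\begin{proof}
Put $A=\EE\,dP(g)$ and $Q(x)=P(x)-\EE P(g)-Ax$. Then $Q$ is $2$-Lipschitz and $z(Q)\le\Delta$. We must bound $V=\EE\|dQ(g)\|^2$, which is finite. Since $\EE Q(g)=0$ and $\EE\,dQ(g)=0$, the Hermite expansion of $Q$ starts in degree $2$. Hence
\begin{equation}\label{eq:poincare}
\EE|Q(g)|^2\le V/2.
\end{equation}
For $m\ge1$, let $\Omega_m$ be the open set of points $x$ near which $Q$ is $C^1$ and at which
\[
Q(x)\ne0,\qquad \|dQ(x)\|^2>\tfrac32|Q(x)|^2,\qquad \|dQ(x)\|^2>40m.
\]
We claim that
\begin{equation}\label{eq:tail}
\Pr(g\in\Omega_m)\le\Delta\,(5/6)^{m/2}.
\end{equation}

Let $\Gamma$ be a standard Gaussian $a\times(m+1)$ matrix. Apply \eqref{eq:crofton} to $F(u)=Q(\Gamma u)$ on $O=\{u\in S^m\mid\Gamma u\in\Omega_m\}$. The left side is at most $\Delta$. To average the right side over $\Gamma$, fix $u$. The vector $x=\Gamma u$ and the images $g_1,\ldots,g_m$ of an orthonormal basis of $u^\perp$ are independent standard Gaussian vectors. If $x\in\Omega_m$, then
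\[
\operatorname{Jac}_m(F/|F|)(u)=|Q(x)|^{-m}\,r_1\cdots r_m,
\]
where $r_j$ is the distance from $dQ(x)g_j$ to the span of $Q(x)$ and the vectors $dQ(x)g_i$ with $i<j$.

Condition on $x,g_1,\ldots,g_{j-1}$. Then $r_j=|T_jg_j|$, where $T_j$ is $dQ(x)$ followed by an orthogonal projection whose kernel has dimension at most $m$. Thus $T_j$ has operator norm at most $2$, and $\|T_j\|^2\ge\|dQ(x)\|^2-4m$. By the Gaussian Poincar\'e inequality, the conditional variance of $r_j$ is at most $4$. So the square of its conditional mean is at least
\[
\|dQ(x)\|^2-4m-4\ \ge\ \tfrac45\|dQ(x)\|^2\ \ge\ \tfrac65|Q(x)|^2.
\]
Integrating over $g_m,\ldots,g_1$ in turn, we find that the expected Jacobian, given $x\in\Omega_m$, is at least $(6/5)^{m/2}$. This proves \eqref{eq:tail}.

The semi-algebraic map $Q$ is $C^1$ near almost every point, and $dQ=0$ almost everywhere on $\{Q=0\}$. Hence, almost everywhere,
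\[
\|dQ\|^2\le\tfrac32|Q|^2+40+40\sum_{m\ge1}\mathbf 1_{\Omega_m}.
\]
By \eqref{eq:poincare} and \eqref{eq:tail},
\[
V\le\tfrac34V+40+40\sum_{m\ge1}\min\{1,\Delta(5/6)^{m/2}\}\le\tfrac34V+C\log\Delta.\qedhere
\]
\end{proof}

\section{A Central Limit Theorem for Convex Semi-Algebraic Sets}\label{sec:clt}

In this section $K\subset\RR^n$ is a semi-algebraic convex body with $0\in\inte(K)$. We put
\[
D=D(K),\qquad \kappa_N=\frac{\log(4ND)}N.
\]
For any set $A$ containing $0$ we have
\begin{equation}\label{eq:lip}
|\dist(v,A)^2-\dist(v',A)^2|\le|v-v'|\,(|v|+|v'|).
\end{equation}
In the next two lemmas we fix $v_1,\ldots,v_N\in B$ with span $W$. For $\eta\in\RR^N$ and $\sigma>0$ we set
\[
X\eta=\frac1{\sqrt N}\sum_{i=1}^N\eta_iv_i,\qquad
\varphi(\eta)=\tfrac12\dist(X\eta,K\cap W)^2,\qquad
\varphi_\sigma(\eta)=\EE\varphi(\eta+\sigma g).
\]
The matrix $M=X^TX$ has $M_{ii}\le1/N$, so $\tr M\le1$. The gradient
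\[
\nabla\varphi(\eta)=X^T\bigl(X\eta-P_W(X\eta)\bigr)
\]
is Lipschitz and semi-algebraic, and $z(\nabla\varphi)\le4ND$ by Lemma~\ref{lem:bezout}. Both $\varphi$ and
\[
\tfrac12|X\eta|^2-\varphi(\eta)=\max_{x\in K\cap W}\bigl(\ip{X\eta}x-\tfrac12|x|^2\bigr)
\]
are convex. Therefore
\begin{equation}\label{eq:hess}
0\preceq\nabla^2\varphi\preceq M\ \text{ almost everywhere},\qquad 0\le\varphi_\sigma-\varphi\le\sigma^2/2.
\end{equation}

\begin{lemma}\label{lem:third}
For all $\eta\in\RR^N$ and $\sigma>0$,
\[
\sum_{i=1}^N|\partial_i^3\varphi_\sigma(\eta)|\le C\kappa_N^{1/6}/\sigma.
\]
\end{lemma}

\begin{proof}
Fix $\eta$, and let $\theta_i\in\{\pm1\}$ be the sign of $\partial_i^3\varphi_\sigma(\eta)$. Put $H=\nabla^2\varphi(\eta+\sigma g)$ and $\Theta=\operatorname{diag}(\theta_1g_1,\ldots,\theta_Ng_N)$, where the $g_i$ are now the coordinates of $g$. Differentiating the Gaussian density once gives
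\[
\sigma\sum_i|\partial_i^3\varphi_\sigma(\eta)|=\EE\tr(H\Theta).
\]
Let $k>0$ be real. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues at most $1/k$. Then $I-\Pi$ has rank at most $k$. Put $g'=(I-\Pi)g$ and $A=\EE[\Pi H\Pi\mid g']$, and write
\[
H=(H-\Pi H\Pi)+(\Pi H\Pi-A)+A.
\]
We estimate the three terms in turn.

By \eqref{eq:hess}, $H=M^{1/2}JM^{1/2}$ with $0\preceq J\preceq I$. Since $\Pi$ commutes with $M$, the first term equals $M^{1/2}(J-\Pi J\Pi)M^{1/2}$. We have $\|J-\Pi J\Pi\|^2\le2k$ and $\EE\|M^{1/2}\Theta M^{1/2}\|^2=\sum_iM_{ii}^2\le1/N$. By the Cauchy--Schwarz inequality,
\[
\EE\tr\bigl((H-\Pi H\Pi)\Theta\bigr)\le\sqrt{2k/N}.
\]

For the second term, fix $g'$ and consider the map
\[
v\mapsto(k/\sigma)\,\Pi\,\nabla\varphi(\eta+\sigma g'+\sigma v)
\]
on the image of $\Pi$. It is $1$-Lipschitz, because $I-P_W$ is $1$-Lipschitz and $X\Pi$ has operator norm at most $k^{-1/2}$. Almost surely its differential at $v=\Pi g$ is $k\Pi H\Pi$. Since $\Pi g$ is independent of $g'$, Theorem~\ref{thm:variance} gives $\EE\|\Pi H\Pi-A\|^2\le C\kappa_NN/k^2$. As $\EE\|\Theta\|^2=N$, we get
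\[
\EE\tr\bigl((\Pi H\Pi-A)\Theta\bigr)\le C\sqrt{\kappa_N}\,N/k.
\]

Finally, $0\preceq A\preceq\Pi M\Pi\preceq M$, so $0\le A_{ii}\le1/N$. Since $\EE[g\mid g']=g'$ and $\EE|g'|^2\le k$,
\[
\EE\tr(A\Theta)=\EE\sum_i\theta_iA_{ii}g'_i\le\sqrt{k/N}.
\]
Choose $k=\kappa_N^{1/3}N$.
\end{proof}

The next step is a variant of Lindeberg's replacement method; compare \cite{Ch}. Lemma~\ref{lem:third} controls the third derivatives only when they are evaluated at a common point. We arrange this by mixing in a small uniform component.

\begin{lemma}\label{lem:invariance}
Let $\nu_0,\nu_1$ be probability measures on $[-L,L]$ with mean $0$ and variance $1$. Then
\[
\Bigl|\int\varphi\,d\nu_0^{\otimes N}-\int\varphi\,d\nu_1^{\otimes N}\Bigr|\le CL^2\kappa_N^{1/21}.
\]
\end{lemma}

\begin{proof}
If $\zeta$ has independent centered coordinates, then $\EE|X\zeta|^2\le\max_i\EE\zeta_i^2$. So both integrals lie in $[0,1/2]$. As $L\ge1$, we may assume $\kappa_N\le1$. Let $\tau$ be the uniform probability measure on $[-L,L]$, let $0<\delta\le1$, and put
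\[
\mu_t=(1-\delta)\bigl((1-t)\nu_0+t\nu_1\bigr)+\delta\tau\qquad(0\le t\le1).
\]
For $j\in\{0,1\}$, couple $\nu_j^{\otimes N}$ and $\mu_j^{\otimes N}$ by resampling each coordinate from $\tau$ with probability $\delta$. The coordinates of the difference are independent and centered, with variance at most $2\delta L^2$. By \eqref{eq:lip} and \eqref{eq:hess},
\begin{equation}\label{eq:endpoints}
\Bigl|\int\varphi\,d\nu_j^{\otimes N}-\int\varphi_\sigma\,d\mu_j^{\otimes N}\Bigr|\le2L^2\sqrt\delta+\sigma^2/2.
\end{equation}

Let $\psi$ be a smooth function of one variable. At $s\in[-L,L]$, it differs from its quadratic Taylor polynomial at $0$ by at most $\frac{s^2}2\int_{-L}^L|\psi'''|$. The first two moments of $\nu_0$ and $\nu_1$ agree, so
\[
\Bigl|\int\psi\,d(\nu_1-\nu_0)\Bigr|\le\int_{-L}^L|\psi'''(s)|\,ds\le\frac{2L}\delta\int|\psi'''|\,d\mu_t.
\]
Apply this in each coordinate. With Lemma~\ref{lem:third} we obtain
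\[
\Bigl|\frac d{dt}\int\varphi_\sigma\,d\mu_t^{\otimes N}\Bigr|
\le\frac{2L}\delta\int\sum_i|\partial_i^3\varphi_\sigma|\,d\mu_t^{\otimes N}
\le\frac{CL\kappa_N^{1/6}}{\delta\sigma}.
\]
Integrate over $t$, use \eqref{eq:endpoints}, and take $\sigma=\kappa_N^{1/42}$ and $\delta=\sigma^4$.
\end{proof}

\begin{theorem}\label{thm:gauss}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $K$ be a semi-algebraic convex body with $0\in\inte(K)$, and let $x$ be a random vector with
\[
|x|\le1,\qquad \EE x=0,\qquad \EE\|x\|_K\le1.
\]
Let $G$ be the centered Gaussian vector with the same covariance as $x$. Then
\[
\EE\dist(G,\rho K)^2\le\varepsilon\qquad\text{for}\quad\rho=C_\varepsilon\sqrt{\log D(K)}.
\]
\end{theorem}

\begin{proof}
For now let $\rho>0$ be arbitrary. Let $x_1,x_2,\ldots$ be independent copies of $x$, and let $s_1,s_2,\ldots$ be independent uniform signs. All random multipliers below are independent of the $x_i$. For a finite index set $I$ put $K_I=\rho K\cap\spn(x_i\mid i\in I)$. With $[N]=\{1,\ldots,N\}$, let
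\[
a_N=\EE\dist\Bigl(\frac1{\sqrt N}\sum_{i=1}^Ns_ix_i,\ K_{[N]}\Bigr)^2.
\]
Since $D(\rho K)=D$, Lemma~\ref{lem:invariance} applies to $\rho K$ after conditioning on the $x_i$.

We first compare $a_{2N}$ with $a_N$. Let $I$ be a uniformly random subset of $[2N]$, independent of the rest, and put $S_I=N^{-1/2}\sum_{i\in I}s_ix_i$. Replace the multipliers $s_i$ by $\sqrt2\,s_i\mathbf 1_{i\in I}$. Lemma~\ref{lem:invariance} gives
\[
a_{2N}\le\EE\dist(S_I,K_{[2N]})^2+C\kappa_{2N}^{1/21}.
\]
Add or remove $\bigl||I|-N\bigr|$ indices to obtain a set $I'\subset[2N]$ of size $N$ that depends only on $I$. Then $\EE|S_I-S_{I'}|^2\le N^{-1/2}$. Moreover, $K_{I'}\subseteq K_{[2N]}$ and $\EE\dist(S_{I'},K_{I'})^2=a_N$. By \eqref{eq:lip},
\[
a_{2N}\le a_N+2N^{-1/4}+C\kappa_{2N}^{1/21}\le a_N+C\kappa_N^{1/21}.
\]
The errors are summable, because $\kappa_{2^jN}\le(1+j)2^{-j}\kappa_N$. The ordinary central limit theorem in $\RR^n$ now gives, for every $N$,
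\begin{equation}\label{eq:chain}
\EE\dist(G,\rho K)^2\le\liminf_{j\to\infty}a_{2^jN}\le a_N+C\kappa_N^{1/21}.
\end{equation}

It remains to bound $a_N$. As $K$ need not be symmetric, we pass to multipliers that are almost nonnegative. Let $L\ge1$, and let $\xi_i$ be independent variables equal to $L$ with probability $1/(1+L^2)$ and to $-1/L$ otherwise. They have mean $0$ and variance $1$. Put
\[
S=\frac1{\sqrt N}\sum_{i=1}^N\xi_ix_i,\qquad S^+=\frac1{\sqrt N}\sum_{i=1}^N\Bigl(\xi_i+\frac1L\Bigr)x_i.
\]
Since $\EE x=0$, we have $\EE|S^+-S|^2\le L^{-2}$. Expanding the fourth power gives $\EE|S|^4\le3L^4$. The coefficients in $S^+$ are nonnegative, so $\EE\|S^+\|_K\le\sqrt N$. Hence $S^+\in K_{[N]}$ outside an event of probability at most $\sqrt N/\rho$. On that event we use $\dist(S,K_{[N]})\le|S|$. This yields
\[
\EE\dist(S,K_{[N]})^2\le L^{-2}+2L^2\bigl(\sqrt N/\rho\bigr)^{1/2}.
\]
By Lemma~\ref{lem:invariance} and \eqref{eq:chain},
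\[
\EE\dist(G,\rho K)^2\le L^{-2}+CL^2\kappa_N^{1/21}+2L^2\bigl(\sqrt N/\rho\bigr)^{1/2}.
\]
Choose $L$ so that the first term is at most $\varepsilon/3$. For $N=\lceil t\log D\rceil$ we have $\kappa_N\le1/t+\log(4N)/N$, which tends to $0$ as $t\to\infty$, uniformly in $D\ge2$. So some $t$ depending only on $\varepsilon$ makes the second term at most $\varepsilon/3$. The third term is then at most $\varepsilon/3$ if $C_\varepsilon$ is large enough.
\end{proof}

\section{Distance from Convex Semi-Algebraic Sets to Ellipsoids}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $n\ge1$ and every semi-algebraic convex body $K\subset\RR^n$,
\[
\lambda(K)\le C\log D(K).
\]
\end{theorem}

\begin{proof}
Put $K$ in the position \eqref{eq:position}, with $\lambda=\lambda(K)$, and take $x,y$ from Lemma~\ref{lem:ader}. Since $p\in\inte(K)$ and $p'\in K$, their midpoint is an interior point. Move it to the origin, so that $p=-p'$. Then
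\[
\lambda x=(p'+\lambda x)+p\in2K,\qquad \EE\|y\|_{K^\circ}=\EE\,h_K(y)=1.
\]
Let $G$ be the centered Gaussian vector with covariance $\EE\,xx^T=\EE\,yy^T$. It satisfies $\EE|G|^2=1$.

Apply Theorem~\ref{thm:gauss} with $\varepsilon=1/16$ to the body $(2/\lambda)K$ and the vector $x$, and to the body $K^\circ$ and the vector $y$. Both bodies have algebraic degree $D(K)$, so in both cases $\rho=C_{1/16}\sqrt{\log D(K)}$. Let $u$ and $w$ be the points nearest to $G$ in $(2\rho/\lambda)K$ and in $\rho K^\circ$. Then
\[
\EE|G-u|^2\le\tfrac1{16},\qquad\EE|G-w|^2\le\tfrac1{16},\qquad|w|\le|G|.
\]
By duality, $\ip uw\le2\rho^2/\lambda$. On the other hand,
\[
\EE\ip uw=\EE|G|^2-\EE\ip G{G-w}-\EE\ip{G-u}w\ge1-\tfrac14-\tfrac14=\tfrac12.
\]
Therefore $\lambda\le4\rho^2$.
\end{proof}

\begin{corollary}\label{cor:approx}
Let $K'\subset\RR^n$ be any convex body, and let $K$ be a semi-algebraic convex body with $K'\subseteq K\subseteq v+\alpha K'$ for some $v\in\RR^n$ and $\alpha\ge1$. Then, for every Whitney~(a) stratification of $\partial_aK\cap\RR^n$,
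\[
\max_k\sum_S\delta_k(Z_S)\ \ge\ D(K)\ \ge\ e^{c\lambda(K')/\alpha}.
\]
In particular, $D(K)\ge e^{cn/\alpha}$ if $K'$ is a simplex.
\end{corollary}

\begin{proof}
The inclusions give $\lambda(K')\le\alpha\lambda(K)$. Apply Proposition~\ref{prop:whitney} and Theorem~\ref{thm:main}.
\end{proof}

We turn to the bound that uses only $\partial_aK$ and $\partial_aK^\circ$. The role of Theorem~\ref{thm:gauss} is played by a polynomial bump function, in the spirit of \cite{Me,FWZ}.

\begin{lemma}\label{lem:bump}
Let $K$ be a semi-algebraic convex body and $d=\deg\partial_aK$. There is a point $o\in\inte(K)$ with the following property. If $v$ is a random vector in $K-K$ and $G$ is centered Gaussian with covariance $\EE\,vv^T$, then
\[
\Pr(o+tG\notin K)\le128\,d^4t^2\qquad(t\in\RR).
\]
\end{lemma}

\begin{proof}
Let $q$ be a real equation of $\partial_aK$ of degree $d$. Scale $q$ and choose $o\in K$ so that $q(o)=\max_K|q|=1$. Then $o\in\inte(K)$.

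For a polynomial $r$ of degree at most $e$ and points $x,x'\in K$, Markov's polynomial inequality on the segment $[x,x']$ gives $|\ip{\nabla r(x)}{x'-x}|\le2e^2\max_K|r|$. Hence $\max_K|\partial_vr|\le4e^2\max_K|r|$ for every $v\in K-K$. Applying this twice, we get $|\partial_v^2(q^2)|\le256d^4$ on $K$.

The function $\chi=q^2\mathbf 1_K$ has a Lipschitz gradient, since $q^2$ and its gradient vanish on $\partial K$. Its mollifications therefore have second derivative at most $256d^4$ in absolute value along each $v\in K-K$. The heat equation, applied to the mollifications, gives $\EE\chi(o+tG)\ge1-128d^4t^2$ in the limit. Finally, $\chi\le\mathbf 1_K$.
\end{proof}

\begin{theorem}\label{thm:ends}
Every semi-algebraic convex body $K\subset\RR^n$ with $0\in\inte(K)$ satisfies
\[
\lambda(K)\le C\,(\deg\partial_aK\cdot\deg\partial_aK^\circ)^2.
\]
\end{theorem}

\begin{proof}
Call the two degrees $d$ and $d_*$. They are affine invariants by Remark~\ref{rem:ends}. Put $K$ in the position \eqref{eq:position}, and translate the point $o$ of Lemma~\ref{lem:bump} to the origin. Let $o_*$ be the corresponding point of $K^\circ$. Take $x,y$ from Lemma~\ref{lem:ader}, and let $y'=y$ if $h_K(y)\le2$ and $y'=0$ otherwise. Then
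\[
\lambda x\in K-K,\qquad y'/2\in K^\circ-K^\circ,\qquad \EE|y'|^2\ge\tfrac12.
\]

Write the centered Gaussian vector with covariance $\EE\,xx^T=\EE\,yy^T$ as a sum $G=G'+G''$ of independent centered Gaussian vectors, where $G'$ has covariance $\EE\,y'y'^T$. Then $\EE\ip G{G'}\ge1/2$ and $\EE\ip G{G'}^2\le3$. By the Cauchy--Schwarz inequality, $\ip G{G'}\ge1/4$ with probability at least $1/48$.

Let $t=1/(200d^2)$ and $s=1/(200d_*^2)$. By Lemma~\ref{lem:bump}, the four conditions
\[
\pm t\lambda G\in K,\qquad o_*\pm sG'/2\in K^\circ
\]
all hold outside an event of probability at most $512/40000<1/48$. So they hold together with $\ip G{G'}\ge1/4$ for some outcome. Pairing the points with equal signs and adding the two inequalities gives $ts\lambda\ip G{G'}\le2$. Hence $\lambda\le8/(ts)$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that Theorem~\ref{thm:main} has the optimal order. The second shows that symmetry gives almost no improvement.

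\subsection{Pyramids over a Ball}

\begin{example}\label{ex:pyramid}
Let $1\le k\le n-2$, and let $K\subset\RR^n$ be the $k$-fold pyramid over a ball of dimension $n-k$. Collapsing the ball to a point maps $K$ affinely onto a $k$-simplex, so $\lambda(K)\ge k$.

The cone over $K$ is the product of a Lorentz cone and $\RR^k_{\ge0}$. Consider a point of this cone and a functional supporting it there. In the factor $\RR^k_{\ge0}$ they are supported on complementary sets of coordinates, which gives $2^k$ choices. In the Lorentz factor, either the point is zero, or the functional is zero, or the functional is tangent to the quadric at the point.

Thus each choice contributes the conormal spaces of at most two linear spaces and one quadric in a linear space. Their polar degrees are at most $1$, $1$ and $2$. Hence $D(K)\le2^{k+2}$ for every $n$, and
\[
\lambda(K)\ge k\ge\log_2D(K)-2.
\]
\end{example}

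\subsection{A Ball with Spikes and Slabs}

\begin{example}\label{ex:spikes}
Let $R\ge2$ be a power of $2$, and let $n=4R^4$. Let $e_1,\ldots,e_n$ be the standard basis. A Hadamard matrix provides an orthonormal basis $y_1,\ldots,y_n$ whose entries are $\pm1/(2R^2)$. Put
\[
K_0=\{x\in B\mid|\ip x{y_j}|\le1/R\text{ for all }j\},\qquad K=\conv(K_0,\pm Re_1,\ldots,\pm Re_n).
\]

Since $K$ is symmetric, there is a positive definite matrix $T$ with $TB\subseteq K\subseteq\lambda TB$, where $\lambda=\lambda(K)$. We have $|Ty_j|\le h_K(y_j)\le1/R$ and $|T^{-1}e_i|\le\lambda/R$. Therefore
\[
n^2\le\tr(T^2)\tr(T^{-2})\le n^2\lambda^2/R^4,
\]
and $\lambda(K)\ge R^2$.

To bound $D(K)$, take $x\in K$ and $u\in K^\circ$ with $\ip xu=1$. Let $S$ be the set of points $\pm Re_i$ on the hyperplane $\ip\cdot u=1$. Since $u\in K_0^\circ=\conv(B,\pm Ry_1,\ldots,\pm Ry_n)$, the vector $u$ differs from a vector of $B$ by at most $1/(2R)$ in each coordinate. So at most $4R^2$ coordinates of $u$ have absolute value $1/R$, and $|S|\le4R^2$. If $x\in\conv S$, then $(x,u)$ lies in the conormal space of the affine span of $S$.

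Otherwise $x$ is a convex combination of $S$ and a point $x'\in K_0$ of positive weight, with $\ip{x'}u=1$. Let $J$ be the set of vectors $\pm Ry_j$ whose inner product with $x'$ is $1$. Then $|J|\le R^2$. As $u$ is normal to $K_0$ at $x'$, it is a convex combination of $J$ and $x'$, where $x'$ has weight zero unless $|x'|=1$. If this weight is zero, then $(x,u)$ lies in the conormal space of the affine span of $S$ and $\{v\mid\ip vj=1\text{ for all }j\in J\}$.

In the remaining case we homogenize, using the form $[(v_0,v),(w_0,w)]=v_0w_0-\sum_iv_iw_i$. Let $\widehat S$ and $\widehat J$ be the complex spans of $\{1\}\times S$ and $\{1\}\times J$. Taking $\zeta=(1,x')$ shows that the pair $((1:x),(1:u))$ lies in the image of
\[
\mathcal Q=\{(\zeta,a,b)\in\CC^{n+1}\times\widehat S\times\widehat J\mid[\zeta,\zeta]=0,\ [\zeta,\widehat J\,]=0,\ [\zeta+b,\widehat S\,]=0\}
\]
under the rational map to $\PP^n\times\PP^n$ given by $(\zeta+a,\zeta+b)$.

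The function $[\zeta+a,\zeta+b]$ and the form $[d\zeta+da,\zeta+b]$ vanish on $\mathcal Q$. So each component of the image lies in a conormal space and has dimension at most $n-1$. The set $\mathcal Q$ is cut out of a linear space by one quadratic equation, so each of its linear sections has at most two irreducible components. Hence the image contributes at most $2$ to each $f_k(K)$.

There are at most $(2n+1)^{5R^2}$ pairs $(S,J)$, and each contributes at most $1+1+2$. Thus $D(K)\le4(2n+1)^{5R^2}$. These symmetric bodies therefore satisfy $\lambda(K)\to\infty$ as $R\to\infty$, and
\[
\log D(K)\le C\lambda(K)\log\lambda(K).
\]
\end{example}

\end{document}
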